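# Worst-Case Nonconvergence of Backpropagation in Deep Logistic Networks: The Exponent $1-(2/3)^L$

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagation (BP) without momentum or weight decay is studied on logistic networks with $L$ hidden layers and squared error. It is shown that $\gamma_L=1-(2/3)^L$ is the exact worst-case exponent at which the learning rates $\eta_i$ must decay for the weight updates to vanish. If $\eta_i=o(i^{-\gamma_L})$, the updates tend to zero on every such network and from every starting point. If $\eta_i\ge c\,i^{-\gamma_L}$, then on a fixed problem of width three, for any prescribed order of the examples, there is a starting point from which the updates do not vanish, the error has no limit, and the gradient norm stays above a multiple of $1/\eta_i$. Hence the classical conditions $\sum\eta_i=\infty$, $\sum\eta_i^2<\infty$ do not suffice even for power-law rates and two hidden layers. Among the rates $c\,i^{-\gamma}$, $0<\gamma\le1$, only $\gamma=1$ guarantees convergence of the error at every depth.

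## 1 INTRODUCTION

Training a network on $N$ examples amounts to the problem

$$\min_{x\in\Re^n} f(x):=\sum_{j=1}^N f_j(x), \tag{1}$$

where $x$ collects the weights and thresholds, and $f_j$ is the error on example $j$. The deterministic theorem of (Mangasarian & Solodov, 1994) states that along online BP the error converges and its gradient tends to zero, provided that

$$\sum_i\eta_i=\infty,\qquad \sum_i\eta_i^2<\infty. \tag{2}$$

The underlying perturbation theorem requires a bounded and Lipschitz continuous gradient along the iterates. To secure this, their Remark 3.1 proposes projection onto a box (Luo & Tseng, 1994) or weight decay (Grippo, 1994). We ask how much of the theorem survives when BP is run without either device.

Later work relaxed the assumptions in other directions. Boundedness of the gradient was removed in (Bertsekas & Tsitsiklis, 2000). Summable cubes replace summable squares in (Li, Milzarek & Qiu, 2023), and convergence of the iterates is analyzed without assuming their boundedness in (Qiu, Ma, Li & Milzarek, 2024). These results keep a global Lipschitz constant for the gradient, which sigmoidal networks do not have (Flynn, 2017).

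The closest negative results known to us are those of (Patel & Berahas, 2022; Varner & Patel, 2024). They show that gradient methods with diminishing steps can fail when the gradient is only locally Lipschitz. Their objective for this purpose is a function of one variable, assembled piece by piece along the intended trajectory. It does not settle the question for a logistic network, whose error is a bounded analytic function determined by finitely many data.

We construct such a failure on a standard fully connected network in which all weights and thresholds are trained. One training set works for all learning rates above $c\,i^{-\gamma_L}$ and all orders of presentation. The weights grow fast enough to cancel the decay of the learning rate, so BP takes steps of a fixed length forever. A matching upper bound shows that this is impossible when $\eta_i=o(i^{-\gamma_L})$. We also treat one hidden layer, the setting of the original theorem, where (2) proves insufficient for nonmonotone rates.

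Several ingredients have precedents. Steep walls in the error surface that throw the iterates a long way are described in (Pascanu, Mikolov & Bengio, 2013). Prescribing an itinerary through nested intervals is classical (Li & Yorke, 1975). Singularities are used to prove identifiability and linear independence for networks in (Fefferman, 1994; Fukumizu, 1996). Bounding weights layer by layer from the output down is also standard; see for example (Yu & Spiliopoulos, 2022).

## 2 NONCONVERGENCE OF THE BACKPROPAGATION ALGORITHM AND ITS CRITICAL EXPONENT

We use the following notation. All norms are Euclidean unless marked otherwise.

$\sigma(u)=1/(1+e^{-u})$ : The logistic function, applied componentwise.

$x=(W_0,\dots,W_L)$ : The weight matrices of a network with $L\ge1$ hidden layers. Their last columns hold the thresholds.

$u^l,h^l,y$ : The signals produced by an input $\xi$, namely $h^0=(\xi,1)$, $u^{l+1}=W_lh^l$ and $h^l=(\sigma(u^l),1)$. The scalar $y=u^{L+1}$ enters the output unit.

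$f_j(x)=(\sigma(y_j(x))-t_j)^2$ : The error on example $j$, whose target is $t_j\in\{0,1\}$.

$a_l=\frac12(2/3)^l$ and $\gamma_L=a_1+\dots+a_L=1-(2/3)^L$ : The critical exponents.

**Algorithm 2.1. *BP with a Prescribed Order.***
*For each epoch $i=1,2,\dots$ fix in advance a rate $0<\eta_i<1$ and an ordered partition $B_{i,1},\dots,B_{i,N_i}$ of the examples into nonempty batches. Given $x^1$, compute*

$$z^{i,1}=x^i,\qquad z^{i,k+1}=z^{i,k}-\eta_i\sum_{j\in B_{i,k}}\nabla f_j(z^{i,k}),\qquad x^{i+1}=z^{i,N_i+1}. \tag{3}$$

**Remark 2.1.** We call the sequence of partitions the *order*, and each update of $z$ a *step*. Batches of size one give serial online BP without momentum, with arbitrary reshuffling between epochs. A single batch gives the full gradient method.

Our main result is the following lower bound.

**Theorem 2.1.** *Let $L\ge1$ and $0<c<1$. For the network with three inputs and $L$ hidden layers of three units, there are a finite training set and a number $\delta>0$ with the following property. For every order and all rates satisfying*

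$$\eta_i\ge c\,i^{-\gamma_L}\qquad(i\ge1), \tag{4}$$

*there is a starting point for Algorithm 2.1 such that*

*(a) every epoch contains a step of length at least $\delta$;*

*(b) $\|\nabla f(x^i)\|\ge\delta/\eta_i$ for all $i$;*

*(c) $|f(x^{i+1})-f(x^i)|\ge4/5$ for infinitely many $i$;*

*(d) $W_0$ stays bounded, and for $1\le l\le L$ the norm of $W_l$ at $x^i$ lies between two positive multiples of $i^{a_l}$.*

The exponents in (4) and (d) are best possible in the following sense.

**Theorem 2.2.** *Consider Algorithm 2.1 with $L$ hidden layers of any widths, any training set, any order and any starting point.*

*(a) If $\eta_i=O(i^{-\gamma_L})$, then $\|W_l\|=O(i^{a_l})$ during epoch $i$, for $1\le l\le L$. If $\eta_i=o(i^{-\gamma_L})$, then the step lengths tend to zero.*

*(b) If $\sum\eta_i=\infty$ and $\eta_i=O(i^{-\gamma})$ with $\gamma=1-\frac13(2/3)^L$, then $\{f(x^i)\}$ converges and $\liminf\|\nabla f(x^i)\|=0$.*

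**Corollary 2.3.** *Let $\eta_i=c\,i^{-\gamma}$ with $0<c<1$ and $0<\gamma\le1$. The steps vanish in all runs of Algorithm 2.1 with $L$ hidden layers if and only if $\gamma>\gamma_L$. The error converges in all runs at all depths if and only if $\gamma=1$.*

**Remark 2.2.** The first critical exponents are $1/3$, $5/9$, $19/27$ and $65/81$. Thus with two hidden layers and $1/2<\gamma\le5/9$, conditions (2) hold, and yet the error can oscillate while $\|\nabla f(x^i)\|\to\infty$.

**Remark 2.3.** The exponent has a simple explanation. Let $w_l=\|W_l\|$. A step of unit length in $W_0$ typically moves $W_l$ by about $1/(w_1\cdots w_l)$. If the next layer is unsaturated, only a fraction of order $1/w_l$ of this move is radial. Growth $w_l\approx i^{a_l}$ then requires

$$a_1+\dots+a_{l-1}+3a_l=1, \tag{5}$$

which our exponents satisfy. Steps of unit length remain possible as long as $\eta_iw_1\cdots w_L$ is bounded below, and this is (4).

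For one hidden layer we have $\gamma_1<1/2$, so Theorem 2.1 does not reach (2). A separate example does.

**Proposition 2.4.** *There are a network with one hidden unit, four examples in a fixed cyclic order, and a nonempty open set of starting points with the following property. For each of these points, some nonmonotone rates satisfying (2) make online BP generate a sequence $\{f(x^i)\}$ with no limit.*

**Remark 2.4.** These results show that the regularity hypothesis behind the theorem of Mangasarian and Solodov does not follow from (2) and the form of the network. They do not conflict with theorems that assume it.

**Remark 2.5.** Theorem 2.1 is a worst-case statement. Its starting point has large weights and depends on the rates and the order. The proof gives a set of such points of Hausdorff dimension at least $n-1$, but we do not claim positive measure. The threshold $\gamma_L$ is exact for the vanishing of the steps. For convergence of the error, we determine the admissible size of $1-\gamma$ only within a factor of three, between $\frac13(2/3)^L$ and $(2/3)^L$.

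## 3 MATHEMATICAL APPENDIX: GROWTH BOUNDS AND CONTROLLED TRAJECTORIES

Write $\ell_j(y)=(\sigma(y)-t_j)^2$. For target $0$ we have $\ell_j''/\ell_j'=2-3\sigma(y)$, and target $1$ is the mirror image. Hence

$$|\ell_j'|\le2\sigma'(y)\le2e^{-|y|},\qquad |\ell_j''|\le2|\ell_j'|,\qquad |\ell_j''|\ge\tfrac12|\ell_j'|\ \text{ if }|y|\ge3. \tag{6}$$

**Lemma 3.1.** *Suppose that the inputs have norm at most $C_0$, and that $\|W_l\|\le C_0w_l$ with $w_l\ge1$ for $1\le l\le L$. Put $P=w_1\cdots w_L$. Then, with $C$ depending only on $C_0$ and the architecture,*

$$\|\nabla y_j\|\le CP,\quad \|\nabla^2y_j\|\le CP^2/w_L,\quad \|\nabla f_j\|\le CPe^{-|y_j|},\quad \|\nabla^2f_j\|\le CP^2e^{-|y_j|}.$$

*Proof.* Let $A_l$ and $B_l$ be the norms of the first and second derivatives of $u^l$ with respect to $x$. Then $A_1\le C$, $B_1=0$, and

$$A_{l+1}\le C(w_lA_l+1),\qquad B_{l+1}\le C\big(w_l(A_l^2+B_l)+A_l\big).$$

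Induction gives $A_{l+1}\le Cw_1\cdots w_l$ and $B_{l+1}\le C(w_1\cdots w_l)^2/w_l$. The bounds for $f_j$ follow from (6). ∎

**Proof of Theorem 2.2.** Put $S_i=1+\eta_1+\dots+\eta_i$ and $\pi_k=(3/2)^k-1$. If $\eta_i=O(i^{-\gamma_L})$, then $S_i=O(i^{(2/3)^L})$ and $S_i^{\pi_L}=O(i^{\gamma_L})$. So $\eta_iS_i^{\pi_L}$ is bounded.

We show by downward induction on $l=L,\dots,0$ that, during epoch $i$,

$$\prod_{m>l}(1+\|W_m\|)=O(S_i^{\pi}),\qquad \pi=\pi_{L-l}. \tag{7}$$

For $l=L$ the product is empty. Assume (7) for some $l\ge1$. The chain rule gives $|\partial f_j/\partial u^{l+1}_k|\le C\sigma'(u_k^{l+1})S_i^\pi$, so $\|\nabla_{W_l}f_j\|=O(S_i^\pi)$. Since $u\sigma'(u)$ is bounded, we also have

$$\langle W_l,\nabla_{W_l}f_j\rangle=\sum_ku_k^{l+1}\,\frac{\partial f_j}{\partial u_k^{l+1}}=O(S_i^\pi).$$

A step of epoch $i$ therefore changes $\|W_l\|^2$ by $O(\eta_iS_i^\pi+\eta_i^2S_i^{2\pi})=O(\eta_iS_i^\pi)$. Summation gives $\|W_l\|=O(S_i^{(\pi+1)/2})=O(i^{a_l})$. Since $\pi+(\pi+1)/2=\pi_{L-l+1}$, the induction is complete.

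Lemma 3.1 now applies with $P=S_i^{\pi_L}$ on a convex set containing all iterates of epoch $i$. The steps have length $O(\eta_iP)=O(\eta_ii^{\gamma_L})$, which proves (a).

For (b), write $x^{i+1}=x^i-\eta_i(\nabla f(x^i)+e^i)$. Lemma 3.1 gives $\|e^i\|=O(\eta_iP^3)$. With $\theta=(2/3)^L$ we now have $P=O(i^{(1-\theta)/3})$. Hence $\eta_iP^2\to0$ and $\eta_i^3P^6=O(i^{-1-\theta})$. For large $i$ the Hessian of $f$ on that convex set has norm at most $1/\eta_i$, so

$$f(x^{i+1})\le f(x^i)-\tfrac12\eta_i\|\nabla f(x^i)\|^2+\tfrac12\eta_i\|e^i\|^2.$$

The last terms are summable and $f\ge0$. Thus $\{f(x^i)\}$ converges and $\sum\eta_i\|\nabla f(x^i)\|^2<\infty$. ∎

We turn to Theorem 2.1. When the weights are large, an example has a negligible gradient except near a thin wall in weight space. We make BP jump from wall to wall, choosing the walls so that the weights follow a prescribed curve to infinity.

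**The reference network.** Number the units of each hidden layer $0,1,2$. Put

$$\nu=(\nu_0,\nu_1,\nu_2,\nu_3)=(1,-\tfrac12,-\tfrac12,0),\qquad \psi(u)=\sigma(u_0)-\tfrac12\sigma(u_1)-\tfrac12\sigma(u_2).$$

For $w=(w_1,\dots,w_L)$, let $X(w)$ be the following weight vector. We take $W_0=(I\ \ 0)$ and $W_L=w_L\nu$. For $1\le l<L$ the rows of $W_l$ are $w_l\nu$, $(0,1,0,0)$ and $(0,0,1,0)$.

For $b\in\Re^2$ define $\bar u^1,\dots,\bar u^L\in\Re^3$ by

$$(\bar u^1_1,\bar u^1_2)=b,\qquad \bar u_k^{l+1}=\sigma(\bar u_k^l)\quad(k=1,2),\qquad \psi(\bar u^l)=0.$$

These are analytic functions of $b$, and $\bar u_0^l$ lies between $\bar u_1^l$ and $\bar u_2^l$. Put

$$\Pi_l=\prod_{m=l}^L\sigma'(\bar u_0^m),\qquad \Pi_{L+1}=1,\qquad D_k^l=\nu_k\sigma'(\bar u_k^l)\Pi_{l+1}.$$

Let $F(b)\in\Re^K$, where $K=12L+3=n-1$, have the components

$$D_k^l\cdot(\bar u_0^l,\bar u_1^l,\bar u_2^l,1)\quad(1\le l\le L,\ k=0,1,2),\qquad \sigma(\bar u_1^L),\ \sigma(\bar u_2^L),\ 1. \tag{8}$$

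**Lemma 3.2.** *The functions (8) are linearly independent on every nonempty open subset of $\Re^2$.*

*Proof.* By analyticity the choice of open set is immaterial. We prove by induction on $L$ that the list stays independent when $\Pi_1b_1^2$, $\Pi_1b_1b_2$ and $\Pi_1b_2^2$ are added. For $L=0$ we read (8) as $b_1,b_2,1$, with $\Pi_1=1$, and the claim is clear.

For $L\ge1$ use the variables $s=\sigma(b)\in(0,1)^2$. Put $s_0=(s_1+s_2)/2$, and for $k=0,1,2$ put

$$p_k=s_k(1-s_k),\qquad \lambda_k=\bar u_k^1=\log\frac{s_k}{1-s_k}.$$

The quadratic parts of $p_0,p_1,p_2$ are linearly independent. The functions in (8) other than those with $l=1$ form the list for depth $L-1$, evaluated at $s$. These functions and $\Pi_2$ extend analytically to all $s\in\Re^2$, with $\Pi_2>0$. A linear relation has the form

$$\Pi_2\big[p_0(R_{11}\lambda_1^2+R_{12}\lambda_1\lambda_2+R_{22}\lambda_2^2)+Q_0\lambda_0+Q_1\lambda_1+Q_2\lambda_2+Q_3\big]+H=0.$$

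Here the $R$'s are constants, the $Q$'s lie in the span of $p_0,p_1,p_2$, and $H$ is a combination of the list for depth $L-1$.

We use the following fact. If $\phi_0+\phi_1\log t+\phi_2\log^2t=0$ for small $t>0$, with $\phi_0,\phi_1,\phi_2$ analytic at $0$, then all three vanish identically. Indeed, nonzero terms would have different orders of magnitude as $t\to0$.

Fix $s_2\in(0,1)$ and take $t=s_1$. Since $\lambda_0$ and $\lambda_2$ are analytic at $t=0$, we get $R_{11}=0$, and then $p_0R_{12}\lambda_2+Q_1=0$. As $\lambda_2$ is not a rational function, $R_{12}=0$ and $Q_1=0$. Symmetrically, $R_{22}=0$ and $Q_2=0$. The remaining relation extends to the strip $0<s_0<1$. Fixing $s_1-s_2$ and taking $t=s_0$ gives $Q_0=0$.

We are left with $\Pi_2Q_3+H=0$. The functions $\Pi_2s_1$, $\Pi_2s_2$ and $\Pi_2$ belong to the list for depth $L-1$. By the induction hypothesis the quadratic part of $Q_3$ vanishes, so $Q_3=0$. All coefficients of $H$ then vanish as well. ∎

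Choose $b^1,\dots,b^K\in(-\frac12,\frac12)^2$ such that the vectors $F(b^r)$ form a basis. For each $e\in\{-1,1\}^K$ choose *nonzero* numbers $\beta_r(e)$ with

$$\Big\|\sum_{r=1}^K\beta_r(e)F(b^r)-e\Big\|_\infty\le\tfrac14. \tag{9}$$

Put $\xi^r=\bar u^1(b^r)$, so that $\|\xi^r\|<1$. Let $G_r\in\Re^n$ have the rows $D_k^1(b^r)(\xi^r,1)$ in its $W_0$ block and zeros elsewhere. All inner products $\langle G_r,G_{r'}\rangle$ are positive. Fix $\mu>0$ such that

$$\langle G_r,G_{r'}\rangle\ge3\mu\|G_{r'}\|\quad\text{for all }r,r'. \tag{10}$$

**Parameters and coordinates.** We choose, in this order, a small $\tau>0$ depending on $L$, a small $J>0$ depending on $L,\tau,c$, the training set, and a large $T$. Until the end of the proof of Theorem 2.1, the constants $C$ and those in $O(\cdot)$ depend only on $L$.

The run will be divided into *rounds* $q=0,1,\dots$. In round $q$ we set

$$w_l=(T+\tau Jq)^{a_l},\qquad P=w_1\cdots w_L=(T+\tau Jq)^{\gamma_L}.$$

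The symbol $o(1)$ denotes a quantity that tends to zero as $T\to\infty$, uniformly in $q$, the rates and the order. Since $T$ is chosen last, such a quantity can be absorbed into $O(\tau)$.

We use the following linear coordinates $[x]_0,\dots,[x]_K$. For $W_0$ they are its entries. For a row $R=(R_0,R_1,R_2,R_3)$ of $W_l$ with $l\ge1$, they are the *radial* coordinate $\langle R,\nu\rangle$, followed by $R_1,R_2,R_3$.

Index $0$ is given to the radial coordinate of $W_L$. The others are numbered as in (8). Thus row $k$ of $W_{l-1}$ corresponds to the four functions containing $D_k^l$, and the rest of $W_L$ to the last three. For a coordinate $m$ of $W_l$ put

$$g_m=\frac1{w_1\cdots w_l}\ \text{ if it is not radial},\qquad g_m=\frac1{w_1\cdots w_{l-1}w_l^2}\ \text{ if it is radial}.$$

Then $P^{-2}\le g_m\le1$. By (5), a radial coordinate of $W_l$ has $g_m=(T+\tau Jq)^{a_l-1}$. Consequently

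$$[X(w)]_m\text{ changes by }O(\tau Jg_m)\text{ from one round to the next},\qquad \sum_qg_0=\infty. \tag{11}$$

Define the deviations $d_m=[x-X(w)]_m$ and the tube $U=\{x:|d_m|\le\tau\text{ for all }m\}$. A *good arc* is a regular $C^1$ arc of length $\tau^2J$ whose unit tangent $v$, suitably oriented, satisfies $\langle G_r,v\rangle\ge2\mu$ everywhere and for all $r$.

**The training set.** An example of *type* $r$ and *offset* $\zeta$ has the input $\xi^r+(\zeta,0,0)$. For this input, $\psi(u^1)$ depends only on $W_0$ and $\zeta$. At $W_0=(I\ \ 0)$ and $\zeta=0$ it vanishes, its derivative in $\zeta$ is positive, and its gradient in $x$ is a positive multiple of $G_r$.

By the implicit function theorem there are constants $A,\Lambda\ge1$, depending only on $L$, and smooth functions $Z_r$ of $W_0$, with the following properties for small $\tau$. On $U$ we have $|Z_r|<A\tau$. For $|\zeta|\le A\tau$,

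$$\psi(u^1)\text{ has the sign of }\zeta-Z_r,\qquad |\psi(u^1)|\ge|\zeta-Z_r|/\Lambda. \tag{12}$$

Along a good arc in $U$, parametrized by arc length $s$,

$$1/\Lambda\le-dZ_r/ds\le\Lambda. \tag{13}$$

Let $M=2K$, and number the pairs $(r,t)\in\{1,\dots,K\}\times\{0,1\}$ as *classes* $\kappa=1,\dots,M$. Put

$$\rho_\kappa=\tau^2J\,(10M\Lambda^2)^{-\kappa-1}\quad(0\le\kappa\le M+1),\qquad \rho=\rho_{M+1}.$$

Class $\kappa=(r,t)$ consists of the examples of type $r$ and target $t$ with offsets

$$\zeta=k\rho_0+k'\rho_\kappa\in[-A\tau,A\tau],\qquad k\in\mathbb Z,\quad k'=1,\dots,M.$$

Examples of a class with the same $k$ form a *cluster*. The training set is the union of the classes. Their different spacings allow us to meet one wall without touching any other.

**Lemma 3.3.** *Given a good arc $\Gamma\subset U$ and a class $\kappa$, there are an example $j$ of that class and a subarc $\Gamma_1$ with the following properties. For every other example, $|\psi(u^1)|\ge\rho/\Lambda^2$ throughout $\Gamma_1$. For example $j$, the same inequality holds at the two ends of $\Gamma_1$, with opposite signs of $\psi(u^1)$.*

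*Proof.* The *crossing* of an example is the point of $\Gamma$, if any, where $Z_r=\zeta$. All distances below are measured along $\Gamma$.

On the middle third of $\Gamma$, each $Z_r$ sweeps an interval of length at least $2\rho_0$. So a full cluster of class $\kappa$ crosses there. Call its $M$ crossings the *candidates*. By (13) they are at least $\rho_\kappa/\Lambda$ apart. Together with their $2\rho$-neighborhoods they lie in a subarc $I$ of length at most $2\Lambda M\rho_\kappa=\rho_{\kappa-1}/(5\Lambda)$.

Say that a candidate is *spoiled* if another example crosses within $2\rho$ of it. Class $\kappa$ spoils none. Crossings from different clusters of one class are at least $\rho_0/(2\Lambda)$ apart, so at most one cluster of each class meets $I$.

A class $\kappa'<\kappa$ has at most one crossing in $I$, because its crossings are at least $\rho_{\kappa-1}/\Lambda$ apart. The crossings in $I$ of a class $\kappa'>\kappa$ lie within a length $\Lambda M\rho_{\kappa+1}=\rho_\kappa/(10\Lambda)$. Since $\rho_\kappa/(10\Lambda)+4\rho<\rho_\kappa/\Lambda$, each of the $M-1$ other classes spoils at most one candidate.

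Let $\Gamma_1$ be the closed $\rho$-neighborhood of an unspoiled candidate. The assertions follow from (12) and (13). ∎

Call example $j$ *active* at $x$ if $|y_j(x)|\le\sqrt{w_L}$. Since $P$ is a fixed power of $w_L$, Lemma 3.1 shows that on $U$

$$\|\nabla f_j\|+\|\nabla^2f_j\|=o(P^{-3})\quad\text{wherever $j$ is inactive}. \tag{14}$$

**Lemma 3.4.** *Let $x\in U$ and let example $j$ have type $r$.*

*(a) If $|\psi(u^1)|\ge\rho/(2\Lambda^2)$, then $j$ is inactive and $y_j$ has the sign of $\psi(u^1)$.*

*(b) If $j$ is active, then $\nabla y_j=P(G_r+O(\tau))$. More precisely,*

$$[\nabla y_j]_m=Pg_m\big(F_m(b^r)+O(\tau)\big)\quad(m\ge1),\qquad [\nabla y_j]_0=Pg_0\big(y_j+O(\tau)\big). \tag{15}$$

*Proof.* Evaluate $\bar u^l$ and $D_k^l$ at $b^r$, and write $u_0^{L+1}=y_j$. On $U$ we have $u^1=\bar u^1+O(\tau)$ and

$$u_k^l=\bar u_k^l+O(\tau)\quad(k=1,2),\qquad u_0^{l+1}=w_l\psi(u^l)+O(\tau). \tag{16}$$

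In particular $|u_1^l|,|u_2^l|\le2$. So if $|u_0^l|\ge3$, then $\psi(u^l)$ has the sign of $u_0^l$ and modulus at least $\sigma(3)-\sigma(2)$. Applying (16) upward proves (a) for large $T$.

If $j$ is active, (16) gives $\psi(u^L)=o(1)$, and hence $u_0^L=\bar u_0^L+O(\tau)$. This in turn gives $\psi(u^{L-1})=o(1)$, and so on downward. Thus $u^l=\bar u^l+O(\tau)$ for all $l\le L$.

In column $k\le2$ of $W_l$, $l\ge1$, the top entry is $w_l\nu_k+O(\tau)$ and any others are $O(1)$. Backward induction with the chain rule yields

$$\partial y_j/\partial u_k^l=w_l\cdots w_L\,\big(D_k^l+O(\tau)\big).$$

The gradient with respect to row $k$ of $W_{l-1}$ is this number times $h^{l-1}$, and the gradient with respect to $W_L$ is $h^L$. We have $h^0=(\bar u^1,1)+O(\tau)$. By (16), for $l\ge1$ the four coordinates of $h^l$ are

$$\big(u_0^{l+1}+O(\tau)\big)/w_l,\qquad \sigma(\bar u_1^l)+O(\tau),\qquad \sigma(\bar u_2^l)+O(\tau),\qquad 1.$$

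This proves (15). The coordinates of $\nabla y_j/P$ outside $W_0$ are $o(1)$, which gives the first assertion of (b). ∎

The next lemma produces one jump, which we call a *hit*.

**Lemma 3.5.** *There is $\delta>0$, depending only on $L$ and $J$, for which the following holds. Let $\Gamma$ be a good arc of states taken just before a given step, with all $|d_m|\le\tau/2$. Suppose that the next presentation of every example occurs in an epoch $i\le K(q+1)$. Let $r$ and $\bar\beta=\beta_r(e)$ be given.*

*Then there are an example $j$ and an integer $E$ such that, for either sign $\varsigma$, the steps up to and including the next presentation of $j$ map some subarc of $\Gamma$ onto a good arc. On this subarc:*

*(a) the total displacement $\Delta x$ satisfies*

$$[\Delta x]_m=Jg_m\big(\bar\beta F_m(b^r)+O(\tau)\big)\quad(m\ge1),\qquad J|\bar\beta|g_0\le\varsigma[\Delta x]_0\le o(1);$$

*(b) the last step has length at least $\delta$;*

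*(c) at every state from $\Gamma$ until just before the last step, $\eta_i\|\nabla f\|\ge\delta$, where $i$ is the epoch of the last step. At these states $f$ is within $1/10$ of $E$ if $\varsigma=1$, and within $1/10$ of $E+1$ if $\varsigma=-1$.*

*Proof.* Take $t=1$ if $\bar\beta>0$ and $t=0$ otherwise. Lemma 3.3, applied to the class $(r,t)$, gives $j$ and $\Gamma_1$. By Lemma 3.4(a), every other example is inactive on $\Gamma_1$ and its $y$ has constant sign. Let $E$ be the number of these examples that are misclassified.

*Waiting.* Fewer than $2N$ steps precede the presentation of $j$. By (14), Lemma 3.4(a) and induction, these steps move the points of $\Gamma_1$ by $o(P^{-3})$ and have Jacobian $I+o(1)$. All other examples remain inactive, with unchanged signs. The image $\Gamma_2$ has unit tangents with $\langle G_r,v\rangle\ge\mu$. Moreover $y_j<-\sqrt{w_L}$ at one of its ends and $y_j>\sqrt{w_L}$ at the other.

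*Choosing the strength.* Put $\beta=-\eta_iP\ell_j'(y_j)/J$, which has the sign of $\bar\beta$. By (4), for $T\ge\tau J$,

$$\frac{\eta_iP}{J}\ge\frac cJ\Big(\frac{T+\tau Jq}{K(q+1)}\Big)^{\gamma_L}\ge c\,(\tau/K)^{\gamma_L}J^{\gamma_L-1}.$$

Since $\gamma_L<1$, we can fix $J$ so small that $|\beta|\ge|\bar\beta|+1$ when $y_j=\pm3$. When $y_j=\pm\sqrt{w_L}$ we have $\beta=o(1)$.

By (6), $\beta$ is a monotone function of $y_j$ on each of the two intervals in between. Take the interval on which $\beta y_j$ has sign $\varsigma$. The intermediate value theorem gives a subarc $\Gamma_3\subset\Gamma_2$ on which $y_j$ stays in that interval and the range of $\beta$ is $[\bar\beta-\tau,\bar\beta+\tau]$.

*The jump.* On $\Gamma_3$, the step that presents $j$ is the map

$$\Phi(x)=x+J\beta\,\nabla y_j/P+o(P^{-3}).$$

Now (a) follows from (15), $g_m\ge P^{-2}$ and $3\le|y_j|\le\sqrt{w_L}$. Also $\eta_i\|\nabla f_j\|=J|\beta|\,\|\nabla y_j\|/P\ge J/C$ on $\Gamma_3$. Calling this bound $2\delta$ gives (b).

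By Lemma 3.1, both $\nabla f$ and $y_j$ change by $o(1)$ while waiting. With (14), this proves the gradient bound in (c). The other examples contribute $E+o(1)$ to $f$. Example $j$ is classified correctly exactly when $\varsigma=1$. In that case $f_j\le\sigma(-3)^2+o(1)$, and otherwise $f_j\ge\sigma(3)^2-o(1)>0.9$. This completes (c).

*The image arc.* For a unit tangent $v$ of $\Gamma_3$, (14) gives

$$\Phi'(x)v=v+J(\partial_v\beta)\,\nabla y_j/P+J\beta\,(\nabla^2y_j)v/P+o(1).$$

By (6) and Lemma 3.4(b),

$$|\partial_v\beta|\ge\tfrac12|\beta|\,|\langle\nabla y_j,v\rangle|\ge P/C.$$

The third term is $O(JP/w_L)$ by Lemma 3.1. Hence the second term dominates, and

$$\Phi'(x)v=J(\partial_v\beta)\big(G_r+O(\tau)\big).$$

So $\Phi(\Gamma_3)$ is a regular arc, and by (10) its tangents satisfy the condition for a good arc. Since $\beta$ sweeps an interval of length $2\tau$, its length is at least $\tau J\|G_r\|\ge\tau^2J$. Shorten it to length $\tau^2J$ and take the corresponding subarc of $\Gamma$. ∎

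**Proof of Theorem 2.1.** We construct nested compact segments of starting points. At the beginning of each round, the states reached from the current segment will form a good arc on which

$$|d_m|\le4J\qquad(0\le m\le K). \tag{17}$$

For round $0$, take the segment of length $\tau^2J$ centered at $X(w)$ and parallel to $G_1$.

*An ordinary round.* Pick a point of the current arc, and choose signs $e_0,\dots,e_K$ with $e_md_m\le0$ at that point. Put $e=(e_1,\dots,e_K)$. Apply Lemma 3.5 successively for $r=1,\dots,K$, with $\bar\beta=\beta_r(e)$ and $\varsigma=e_0$.

The hypotheses of the lemma hold each time. Each hit moves the state by $O(J)$, so the deviations stay below $\tau/2$ if $J$ is small. The first hit is in epoch $1$, and after any hit the next presentation of every example is at most one epoch later. So all presentations relevant to round $q$ occur by epoch $K(q+1)$.

At the end of the round, update $w$. By (9), (11) and Lemma 3.5(a), for small $\tau$ the resulting changes satisfy

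$$Jg_m/C\le e_m\,\Delta d_m\le2J\qquad(0\le m\le K).$$

Each $d_m$ varies by less than $J$ along a good arc. So wherever $|d_m|>J$ at the start of the round, its sign is $-e_m$. The new deviation $d_m^+$ therefore satisfies

$$|d_m^+|\le\max\{|d_m|-Jg_m/C,\ 3J\}, \tag{18}$$

and (17) is preserved.

*Making the error oscillate.* Each $x^i$ is among the states described in Lemma 3.5(c) for exactly one hit, and that hit is in epoch $i$. Thus $f(x^i)$ is within $1/10$ of an integer $E_i$, which is the same for all surviving starting points.

We modify the rule in rounds that begin with $|d_0|\le3J$ on the whole arc. In such a round, whenever the waiting states of a hit include some $x^i$ with $i\ge2$, we choose $\varsigma$ so that $E_i\ne E_{i-1}$. This is possible because $j$ and $E$ do not depend on $\varsigma$. Call the round *exceptional* if this situation occurs.

In an exceptional round (18) still holds for $m\ge1$, and $d_0$ changes by $o(1)$. So (17) is again preserved.

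There are infinitely many exceptional rounds. Otherwise (18) and $\sum_qg_0=\infty$ would force $|d_0|\le3J$ at the start of every late round. Every late round whose waiting states include some $x^i$ would then be exceptional, a contradiction.

*Conclusion.* Let $x^1$ be a common point of the nested segments. Every epoch contains a hit, so (a) and (b) follow from Lemma 3.5. The exceptional rounds give (c). An epoch contains between $1$ and $N$ hits, so epoch $i$ begins in a round with $q+1$ between two positive multiples of $i$. Since the states stay in $U$, (d) follows. ∎

**Remark 3.1.** Every sufficiently small translate of the initial segment also satisfies (17). Hence the projection along $G_1$ of the set of bad starting points contains an open subset of a hyperplane. This gives the dimension bound in Remark 2.5.

**Proof of Proposition 2.4.** Let $y(\xi)=v\sigma(a\xi+b)+\theta$ and $x=(a,b,v,\theta)$. Present the examples $(\xi,t)=(-1,0),(1,1),(0,0),(0,1)$ in this order. Write $y_\pm=y(\pm1)$ and $y_0=y(0)$. Then $f=\frac12+V$, where

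$$V=V_0+V_1,\qquad V_0=2\big(\sigma(y_0)-\tfrac12\big)^2,\qquad V_1=\sigma(y_-)^2+\sigma(-y_+)^2.$$

Put $y^*=-\frac14+2\sigma(-\frac14)\sigma(\frac14)^2\approx0.027$. Choose $\epsilon>0$ below $2(\sigma(y^*)-\frac12)^2$, and so small that $V\le\epsilon$ forces $y_-\le-2$, $|y_0|\le1$ and $y_+\ge2$. The open set $\{V<\epsilon\}$ contains $(1,0,v,-v/2)$ for large $v$.

*Small rates lower the error.* Suppose $V\le\epsilon$. In the direction $(0,0,v,-v\sigma(b))$ the derivative of $y(\xi)$ is $y(\xi)-y_0$, so the derivative of $f$ is at most $-V_1$. Hence $V_1\le2|v|\,\|\nabla f\|$. Also $|\partial_\theta V_0|\ge V_0$ and $|\partial_\theta V_1|\le2V_1$. Together these give

$$V\le(1+6|v|)\,\|\nabla f\|.$$

Along the gradient flow, $\|x(s)-x(0)\|^2\le\epsilon s$ by the Cauchy–Schwarz inequality. Therefore $dV/ds\le-V^2/(C(1+s))$, with $C$ depending on $x(0)$, and $V\to0$.

BP with a small constant rate approximates the flow on any finite time interval. So finitely many epochs can make $V$ arbitrarily small, with rates whose sum is at least $1$ and whose sum of squares is arbitrarily small.

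*One more epoch raises it.* Consider points with $V\to0$, so that $y_0\to0$ and $|y_\pm|\to\infty$. Put $\lambda=|v|\sigma'(b)$. One of the numbers $|y_\pm-y_0|$ is at most $|v|\sigma(b)$, and the other is at most $|v|(1-\sigma(b))$. Hence $\lambda\to\infty$.

On the ball of radius $1/\lambda$ about such a point, $\nabla y_0/\lambda$ differs from $\pm(0,1,0,0)$ by a quantity tending to zero. Since $|\sigma'(u)-\sigma'(u')|\le|\sigma(u)-\sigma(u')|$, we also have $\|\nabla y_\pm\|\le C(\lambda+|y_\pm|)$ there. So $\log(1+|y_\pm|)$ varies by a bounded amount on the ball, and $|y_\pm|\to\infty$ uniformly on it. By (6), the first two examples have gradients $o(\lambda)$ on the ball.

Run one epoch with rate $\lambda^{-2}$. It stays in the ball, because $|\ell_j'|\le8/27$. In the limit, its four steps take $y_0$ to $0$, $0$, $-\frac14$ and $y^*$. The epoch thus ends with $V>\epsilon$ if it began with $V$ small enough. By continuity, some rate in $(0,\lambda^{-2})$ makes it end with $V=\epsilon$.

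Alternate the two procedures. In the $k$-th repetition, bring $V$ below $2^{-k}\epsilon$ and keep the total sum of squared rates below $2^{-k}$. Then (2) holds, while $\liminf f(x^i)=\frac12$ and $\limsup f(x^i)\ge\frac12+\epsilon$. ∎

### References

D.P. Bertsekas and J.N. Tsitsiklis. (2000) Gradient convergence in gradient methods with errors. *SIAM Journal on Optimization*, 10:627–642.

C. Fefferman. (1994) Reconstructing a neural net from its output. *Revista Matemática Iberoamericana*, 10:507–555.

T. Flynn. (2017) The duality structure gradient descent algorithm: analysis and applications to neural networks. arXiv:1708.00523.

K. Fukumizu. (1996) A regularity condition of the information matrix of a multilayer perceptron network. *Neural Networks*, 9:871–879.

L. Grippo. (1994) A class of unconstrained minimization methods for neural network training. *Optimization Methods and Software*, 4:135–150.

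T.-Y. Li and J.A. Yorke. (1975) Period three implies chaos. *American Mathematical Monthly*, 82:985–992.

X. Li, A. Milzarek, and J. Qiu. (2023) Convergence of random reshuffling under the Kurdyka–Łojasiewicz inequality. *SIAM Journal on Optimization*, 33. arXiv:2110.04926.

Z.-Q. Luo and P. Tseng. (1994) Analysis of an approximate gradient projection method with applications to the backpropagation algorithm. *Optimization Methods and Software*, 4:85–101.

O.L. Mangasarian and M.V. Solodov. (1994) Backpropagation convergence via deterministic nonmonotone perturbed minimization. In *Advances in Neural Information Processing Systems 6*. Morgan Kaufmann.

R. Pascanu, T. Mikolov, and Y. Bengio. (2013) On the difficulty of training recurrent neural networks. In *Proceedings of the 30th International Conference on Machine Learning*.

V. Patel and A.S. Berahas. (2022) Gradient descent in the absence of global Lipschitz continuity of the gradients. arXiv:2210.02418.

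J. Qiu, B. Ma, X. Li, and A. Milzarek. (2024) A KL-based analysis framework with applications to non-descent optimization methods. arXiv:2406.02273.

C. Varner and V. Patel. (2024) The challenges of optimization for data science. arXiv:2404.09810.

J. Yu and K. Spiliopoulos. (2022) Normalization effects on deep neural networks. arXiv:2209.01018.
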